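# Provable Limits on the Amplification of Sampling Bias in Prediction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on biased data can be more biased than the data. Ravishankar, Mo, McFowland and Neill (2023) showed that a consistent classifier with unlimited data passes a differential sampling bias on unchanged. We determine what is possible with $n$ records and no consistency assumption. The answer depends sharply on the strength $\tau$ of the bias, measured in log-odds. If $\tau=n^{-o(1)}$, amplification can be avoided: a single learner competes with any given benchmark class of moderate size and, for every distribution and every sampling bias, moves individual predictions by no more than the bias, up to a vanishing relative error. If $\tau=n^{-\beta}$ for a fixed, arbitrarily small $\beta>0$, no finite amplification factor can be guaranteed. This holds for every learner that can fit a logistic regression, whatever its running time. For learners calibrated on single attributes, the smallest achievable worst-case overshoot is $\Theta(\beta\tau)$.

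## Introduction

Risk scores in lending, medicine and criminal justice are learned from records that rarely form a representative sample. Bias that enters at the **data stage** reaches the **prediction stage** through a learning algorithm, and experiments show that the algorithm can enlarge it (Zhao et al. 2017; Hooker 2021). It matters whether this is a defect of particular algorithms or a cost of learning itself.

Ravishankar et al. (2023) gave a quantitative account of propagation for **differential sampling bias**, which multiplies the odds of a positive outcome in a subgroup by $\Delta$. In their analysis, the predicted odds in that subgroup are also multiplied by exactly $\Delta$, and their detection guarantees rest on this identity. They obtain it by assuming a consistent classifier and infinitely many records for each covariate profile. With many attributes, however, most profiles never occur in the training data. The learner must generalize, and its response to the bias is no longer determined.

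Our **problem setup** keeps their comparison and removes the limit. One learner is run twice, on $n$ unbiased records and on $n$ biased records. We measure how far each individual's prediction moves beyond what the bias accounts for. Our **contributions** are:

1. We construct a learner that does not amplify sampling bias, up to relative error $\varepsilon$, using $d\,(2/(\varepsilon\tau))^{O(1/\varepsilon)}$ records. Here $\tau=\log\Delta$, and $d$ measures the complexity of the attributes and the benchmark class. The bias may be heterogeneous or composed of many interacting biases, and the benchmark may be arbitrarily misspecified.
2. We prove that $\mathrm{poly}(1/\tau)$ records cannot guarantee any constant amplification factor, for any minimally accurate learner. The hard instance is a single differential sampling bias.
3. We show that the exponent $1/\varepsilon$ in our sample bound is optimal among learners calibrated on single attributes.

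## Related Work

**Propagation and amplification of bias:** The population-level shift in odds is classical in case-control sampling (Prentice and Pyke 1979). Ravishankar et al. (2023) follow it through to an auditor. Subramonian et al. (2024) analyze amplification in ridge regression, and Goto (2026) studies boosted trees that fail to realize the odds shift implied by their weights. These finite-data analyses concern particular algorithms. Our lower bounds concern all algorithms.

**Stability of predictions:** Building on multicalibration (Hébert-Johnson et al. 2018), Hu, Peale and Shen (2024) control how corruption changes the *average* prediction in each group of a given family. We control individual changes, which may cancel in an average. Eaton et al. (2026) bound individual disagreement between two models trained on the same distribution. Like them, we use the fact that the total improvement along a learning curve is bounded. Amortila, Cao and Krishnamurthy (2024) show how to avoid amplifying a uniformly small misspecification. Our impossibility result is compatible with theirs, since its unbiased distribution may be misspecified by much more than $\tau$.

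**Techniques:** Averaging along a regularization path resembles Fejér summation and the commutator construction of Jawerth, Rochberg and Weiss (1986). Our uniform convergence lemma adapts the argument of Golowich, Rakhlin and Shamir (2018). Theorem 2 is a nonlinear, statistical relative of lower bounds on the rank of bounded operators that fix a subspace (Figiel, Johnson and Schechtman 1988). Its proof uses the Gaussian operator from Stein's method.

## Preliminaries

### Notations

Covariates lie in a finite product $\mathcal X=V_1\times\dots\times V_Q$, and outcomes are $y\in\{0,1\}$. A **subgroup** is any subset of $\mathcal X$. It is **rectangular** if it is a product of subsets of the $V_j$, and **marginal** if it restricts at most one attribute.

For a distribution $P$ of $(x,y)$, let $p(x)=P(y=1\mid x)$. A **learner** is a possibly randomized map from $n$ records to a predictor $\mathcal X\to[0,1]$. We write $\hat p$ and $\tilde p$ for its outputs on independent i.i.d. samples from $P$ and $\tilde P$. The Brier score of a predictor $h$ is $\mathbb E_P(y-h(x))^2$. The map

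$$T_\Delta(t)=\frac{\Delta t}{1+(\Delta-1)t}$$

multiplies odds by $\Delta$. We write $z_+=\max(z,0)$, and $C$ denotes absolute constants that may change between occurrences.

## Amplification of Sampling Bias

**Definition 1.** $\tilde P$ has a **sampling bias of strength** $\tau=\log\Delta$ relative to $P$ if $\tilde P(x,y)=w(x,y)P(x,y)$ for positive weights with $\max w/\min w\le\Delta$. It is a **differential sampling bias** on a subgroup $S$ if $w(x,y)\propto\Delta^{y\mathbf 1_S(x)}$.

The second case is an instance of Definition 1 of Ravishankar et al. (2023). A bias of strength $\tau$ changes the odds in every subgroup by a factor of at most $\Delta$. Any larger change in the predicted odds comes from learning.

**Definition 2.** For $L\ge1$, the **amplification beyond factor $L$** is

$$\mathrm{Amp}_L(P,\tilde P)=\frac1\tau\,\mathbb E\,\mathrm{dist}\Big(\tilde p(x),\ \big[T_{\Delta^{-L}}(\hat p(x)),\,T_{\Delta^{L}}(\hat p(x))\big]\Big),$$

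where the expectation is over both runs and $x\sim P$. Its **systematic part** is

$$\mathrm{Sys}_L(P,\tilde P)=\frac1\tau\,\mathbb E_{x\sim P}\Big(\big|\mathbb E\tilde p(x)-\mathbb E\hat p(x)\big|-L\tau/4\Big)_+ .$$

A log-odds shift of $L\tau$ moves a probability by at most $L\tau/4$. Jensen's inequality therefore gives $\mathrm{Sys}_L\le\mathrm{Amp}_L$. We prove upper bounds for $\mathrm{Amp}$ and lower bounds for $\mathrm{Sys}$, so the lower bounds are not caused by noise between the two runs.

## Theoretical Results

In the limit studied by Ravishankar et al. (2023), $\mathrm{Amp}_1=0$. **Theorem 1** shows when this can be approached without consistency. **Theorem 2** shows when it fails by an arbitrary factor. **Theorem 3** identifies the optimal rate.

Fix a finite benchmark class $\mathcal H$ of predictors, and let $d=\sum_j|V_j|+\log|\mathcal H|$.

**Theorem 1.** *Let $0<\varepsilon,\tau_0\le1$ and $n\ge d\,(2/(\varepsilon\tau_0))^{C/\varepsilon}$. There is a learner such that, for every $P$:*

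1. *its expected Brier score exceeds the best in $\mathcal H$ by at most $\tau_0^2$;*
2. *$\mathbb E\max_S|\mathbb E_P[(\hat p-y)\mathbf 1_S]|\le\tau_0^2$, where $S$ ranges over rectangular subgroups;*
3. *$\mathrm{Amp}_1(P,\tilde P)\le\varepsilon$ for every sampling bias of strength $\tau\in[\tau_0,1]$.*

Solving for $\varepsilon$, with $\tau_0=\tau$ and $n/d$ large, gives

$$\mathrm{Amp}_1\le C\,\frac{\log(2/\tau)+\log\log(n/d)}{\log(n/d)},\tag{1}$$

whenever the right side is at most 1. The learner averages $K=O(1/\varepsilon)$ penalized fits of increasing complexity. Each fit may overshoot, but we show that the sum of all $K$ fits overshoots by only $O(\tau)$.

The lower bounds need an accuracy requirement, since a constant predictor never amplifies. We use **two conditions** on the learner.

- **(B1)** *It can fit a logistic regression.* Suppose that, on the support of $P$, the log-odds lie in $[-1,1]$ and are within $\tau$ of a linear function of the one-hot attributes with coefficient vector of Euclidean norm at most 1. Then $\mathbb E\,\mathbb E_P(\hat p-p)^2\le\tau$.
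- **(B2)** *It is calibrated on single attributes.* For every $P$ and marginal $S$, $|\mathbb E\,\mathbb E_P[(\hat p-y)\mathbf 1_S]|\le\tau^2$.

The learner of Theorem 1 satisfies both when $\tau_0=\tau\le1/2$ and $\mathcal H$ is a $\tau$-net, in log-odds, of these logistic models. In that case $d=O(\sum_j|V_j|\log(2Q/\tau))$.

**Theorem 2.** *Fix $a>0$, $\beta\in(0,1/2)$ and $L\ge1$. There is $c=c(a,\beta,L)>0$ such that the following holds for all large $n$. Let $\tau=n^{-\beta}$, and let there be $Q\ge n^a$ binary attributes. For every learner satisfying (B1), there are a distribution $P$ and a differential sampling bias of strength $\tau$ with*

$$\mathrm{Sys}_L(P,\tilde P)\ge c.$$

The exponent $\beta$ may be arbitrarily small, so the bias can be far above the sampling noise. The theorem covers improper, nonlinear and multicalibrated learners.

The proof turns bounded amplification into an ability to learn. Suppose that a learner responds to Gaussian signals, yet responds boundedly to bounded perturbations. It must then respond to a nonlinear function of each signal. Superposing many weak signals produces a new Gaussian family, of polynomially larger dimension, to which it also responds. After a constant number of rounds, it is learning more than $n$ records can reveal.

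Equation (1) and Theorem 2 give the following dichotomy.

**Corollary 1.** *Let there be $\lceil n^a\rceil$ binary attributes, with $0<a<1$, and consider learners satisfying (B1).*

- *If $\tau\le1/2$ and $\tau=n^{-o(1)}$, some learner has worst-case $\mathrm{Amp}_1\to0$.*
- *If $\tau=n^{-\beta}$ with $0<\beta<1/2$ fixed, no learner has worst-case $\mathrm{Amp}_L\to0$ for any fixed $L$.*

Finally, the rate (1) is sharp in the second regime.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $\beta\in(0,1/2)$, let $\tau=n^{-\beta}$, and let $n$ be large. There is a domain with $\lceil17/\beta\rceil$ attributes, each with at most $n^{\beta/8}$ values, on which every learner satisfying (B1) and (B2) has*

$$\mathrm{Sys}_1(P,\tilde P)\ge c_0\beta$$

*for some $P$ and some differential sampling bias of strength $\tau$.*

On this domain $d\le\sqrt n$, so (1) gives $\mathrm{Amp}_1\le C\beta$ for all sufficiently small $\beta$. The minimax amplification under (B1) and (B2) is therefore $\Theta(\beta)$. In other words, for fixed small $\varepsilon$ and $\tau\to0$, relative overshoot $\varepsilon$ costs $(1/\tau)^{\Theta(1/\varepsilon)}$ records.

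All proofs are in the Technical Appendix.

## Conclusion

Consistency is not needed to keep a learner from amplifying sampling bias. What is needed, in the worst case, is a sample size superpolynomial in the inverse strength of the bias. With less data, every minimally accurate learner amplifies some bias beyond any prescribed factor.

The results have limitations. Our learner is not known to be computationally efficient, and it may attenuate a bias rather than reproduce it. The subgroups in the lower bounds need not be rectangular. The constant in Theorem 2 decreases very quickly as $L$ and $1/\beta$ grow, and its true order remains open.

## Technical Appendix

### The Path-Averaging Algorithm

Let $K=\lceil C_1/\varepsilon\rceil$ and $\delta=c_1(\tau_0/K)^2$, for a large absolute constant $C_1$ and a small one $c_1$. Let $\mathcal G$ consist of $\mathcal H$ and the indicators of all rectangular subgroups.

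Let $\mathcal B\subset\mathbb R^{\mathcal X}$ be the smallest closed, convex, symmetric set that contains $\mathcal G$ and is closed under $f\mapsto f_+/(1+\delta^2)$. It lies in $[-1,1]^{\mathcal X}$ and contains all point indicators, so it is the unit ball of a norm $J$. By construction, $J(f_+)\le(1+\delta^2)J(f)$.

Write $\mathbb E_n$ for the sample mean. The learner has two steps.

1. For $k=1,\dots,K+1$, set $\lambda_k=\delta^{4k}$ and choose
$$f_k\in\arg\min_{0\le f\le1}\ \tfrac12\mathbb E_n(y-f)^2+\lambda_kJ(f).$$
2. Output $\hat p=\frac1K\sum_{k=1}^Kf_k$.

Set $f_0=f_{-1}=0$. Comparison with $f=0$ gives $J(f_k)\le\delta^{-4k}$. Convexity gives

$$\mathbb E_n[(y-f_k)(g-f_k)]\le\lambda_k\big(J(g)-J(f_k)\big)\qquad\text{for all }0\le g\le1.\tag{2}$$

We write $\tilde f_k$ for the fits on the biased sample.

### Proof of Theorem 1 (and associated Lemmas)

**Lemma 1.** *(a) If $g$ takes values in an interval $I\subseteq[-2,2]$ and $\psi\in C^2(I)$, then $J(\psi(g))\le C\|\psi\|_{C^2}(1+J(g))$. If $|g|,|h|\le1$, then $J(gh)\le C(1+J(g)+J(h))$.*

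*(b) With probability at least $1-\delta$, every function $g$ satisfies*

$$|(\mathbb E_n-\mathbb E_P)g|+|(\mathbb E_n-\mathbb E_P)[yg]|\le C\sqrt{d/(\delta^2n)}\,J(g).$$

*Proof.* (a) By Taylor's formula, $\psi(t)$ is an affine function plus $\int_I(t-s)_+\psi''(s)\,ds$. Apply the triangle inequality for $J$. For products, use $4gh=(g+h)^2-(g-h)^2$.

(b) Fix the sample, and take either all $c_i=1$ or all $c_i=y_i$. For independent uniform signs $\epsilon_i$ and $t>0$, put

$$M(t)=\mathbb E\exp\Big(t\sup_{f\in\mathcal B}\sum_i\epsilon_ic_if(x_i)\Big).$$

The contraction principle (Ledoux and Talagrand 1991, equation 4.20) says that $\mathbb E\,\Gamma(\sup_z\sum_i\epsilon_i(z_i)_+)\le\mathbb E\,\Gamma(\sup_z\sum_i\epsilon_iz_i)$ for convex increasing $\Gamma$, with $z$ ranging over any bounded set. By minimality, $\mathcal B$ is the closed convex hull of $\pm\mathcal G$ and $\{\pm f_+/(1+\delta^2):f\in\mathcal B\}$. Contraction and Jensen's inequality therefore give

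$$M(t)\le2|\mathcal G|e^{nt^2/2}+2M(t)^{1/(1+\delta^2)}.$$

One of the two terms is at least $M(t)/2$, so $M(t)\le\exp(nt^2/2+Cd/\delta^2)$. Symmetrization and Chernoff's bound finish the proof. ∎

Our sample size ensures $n\ge d\,\delta^{-8K-12}$. From now on, assume that Lemma 1(b) holds for both samples. Sample and population means then differ by $O(\delta)$ for all functions with $J\le C\delta^{-4(K+1)}$.

Call $g$ a **$k$-test** if $|g|\le C$ and $J(g)\le C\delta^{-4k-1}$. The fits $f_j,\tilde f_j$ with $j\le k$ are $k$-tests, and so is a product of boundedly many $k$-tests. Next, take a sum of at most $K$ products or smooth functions of these fits, divide it by a number at least $\tau$, and clip it to $[0,1]$ or $[-1,1]$. The result is also a $k$-test, by Lemma 1(a) and $K/\tau\le1/\delta$.

In this subsection, inner products and norms are in $L^2(\tilde P)$. Since $w\in[1/\Delta,\Delta]$ and $\Delta\le e$, norms under $P$ and $\tilde P$ are comparable. Define

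$$u_k=\tilde f_k-f_k,\qquad s_k=f_k-f_{k-1},\qquad e_k=u_k-u_{k-1},\qquad\zeta=1-1/w,$$

$$r_k=(y-\tilde f_k)-(y-f_k)/w=\zeta(y-f_k)-u_k.$$

Then $|\zeta|\le2\tau$ and $r_k-r_{k-1}=-\zeta s_k-e_k$.

**Lemma 2.** *For $1\le k\le K+1$ and every $(k-1)$-test $g$,*

$$\mathbb E_P[(y-f_k)g]=O(\delta),\qquad\langle r_k,g\rangle=O(\delta).\tag{3}$$

*Moreover, $\langle r_k,u_k\rangle\ge-C\delta$ and $\sum_k\|s_k\|^2\le C$.*

*Proof.* Compare $f_k$ with $f_k\pm\delta g$ clipped to $[0,1]$. Clipping does not increase squared error. It maps $z$ to $1-(1-z_+)_+$, whose $J$-norm is at most $3+(1+3\delta^2)J(z)$. Since $\lambda_kJ(f_k)\le1$ and $\lambda_kJ(g)\le C\delta^3$, the penalty rises by at most $C\delta^2$. Optimality gives $\pm\delta\,\mathbb E_n[(y-f_k)g]\le C\delta^2$, which proves the first part of (3). The same bound holds for the biased run, and

$$\langle r_k,g\rangle=\mathbb E_{\tilde P}[(y-\tilde f_k)g]-\mathbb E_P[(y-f_k)g].$$

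This proves the second part.

Next, apply (2) to each run with the other run's fit as $g$, and add the two inequalities. The penalties cancel, and passing to population means gives $\langle r_k,u_k\rangle\ge-C\delta$.

Finally, (2) with $g=f_{k-1}$ gives $\mathbb E_P[(y-f_k)s_k]\ge-C\delta$. Hence

$$\mathbb E_Ps_k^2\le\mathbb E_P(y-f_{k-1})^2-\mathbb E_P(y-f_k)^2+C\delta,$$

and the sum over $k$ telescopes. ∎

The next lemma bounds the total squared movement of the *difference* between the two paths.

**Lemma 3.** *$D^2:=\sum_{k=1}^{K+1}\|e_k\|^2\le C\tau^2$.*

*Proof.* We first show that, if $g_k$ is a $(k-2)$-test for each $k\ge2$, then

$$\Big|\sum_{k\ge2}\langle g_k,e_k\rangle\Big|\le C\tau.\tag{4}$$

By (3) at levels $k-1$ and $k$, the sum equals $-\langle\zeta,\sum_kg_ks_k\rangle+O(K\delta)$. For $j\le k-2$, the function $g_js_jg_k$ is a $(k-2)$-test, so (3) also gives $\mathbb E_P[g_js_jg_ks_k]=O(\delta)$. Bounding diagonal and adjacent terms directly,

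$$\Big\|\sum_kg_ks_k\Big\|^2\le C\sum_k\|s_k\|^2+CK^2\delta\le C.$$

This proves (4).

Let $W_k=\sum_{j=1}^kf_{j-2}e_j$, so that $W_0=W_1=0$. Put $\sigma=D+\tau$. Define $H$ by $H(0)=0$, with $H'(z)$ equal to $z/\sigma$ clipped to $[-1,1]$. Since $H'$ is $1/\sigma$-Lipschitz, for $k\ge2$,

$$H(W_k)-H(W_{k-1})\le H'(W_{k-2})f_{k-2}e_k+\big(|e_{k-1}e_k|+e_k^2\big)/\sigma.$$

The multiplier $H'(W_{k-2})f_{k-2}$ is a $(k-2)$-test. Summing, and using (4) and $|z|\le H(z)+\sigma/2$, gives $\mathbb E_{\tilde P}|W_{K+1}|\le C(D+\tau)$. By Cauchy–Schwarz and Lemma 2, replacing $f_{j-2}$ with $f_j$ costs at most $CD$. Thus

$$\mathbb E_{\tilde P}\Big|\sum_kf_ke_k\Big|\le C(D+\tau).$$

Since $u_{k-1}$ is a $(k-1)$-test, Lemma 2 gives $\langle r_k,e_k\rangle\ge-C\delta$. Sum this over $k$ and use $2\sum_ku_ke_k=u_{K+1}^2+\sum_ke_k^2$:

$$\tfrac12\big(\|u_{K+1}\|^2+D^2\big)\le\Big\langle\zeta,\ yu_{K+1}-\sum_kf_ke_k\Big\rangle+CK\delta\le C\tau\big(\|u_{K+1}\|+D+\tau\big).$$

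It follows that $D\le C\tau$. ∎

*Proof of Theorem 1.* By optimality, each $f_k$ has Brier score within $O(\delta)$ of the best in $\mathcal H$. By convexity, so does their average. Rectangle indicators are $0$-tests, so (3) bounds every subgroup residual of $\hat p$ by $O(\delta)$. The exceptional event adds $O(\delta)$ to each expectation. Parts 1 and 2 follow when $c_1$ is small.

For part 3, let $w_0=\min w$, so that $w\in[w_0,w_0\Delta]$ and $w_0\in[1/\Delta,1]$. Define

$$\mu(t)=\frac{w_0\Delta}{1+(\Delta-1)t}-1.$$

On $[0,1]$, both $\mu$ and $\mu'$ are $O(\tau)$. Checking $y=0$ and $y=1$ separately shows that $w\,(y-T_\Delta(t))\le(1+\mu(t))(y-t)$. The overshoot $v_k=\tilde f_k-T_\Delta(f_k)$ therefore satisfies

$$v_k\le\mu(f_k)(y-f_k)/w-r_k.\tag{5}$$

Let $U_k=\sum_{j=1}^kv_j$. Define $\Phi$ by $\Phi(0)=0$, with $\Phi'(z)$ equal to $z/\tau$ clipped to $[0,1]$. Then $\phi_k=\Phi'(U_k)$ is a nonnegative $k$-test. Put $b_k=\|\phi_k-\phi_{k-1}\|$. Because $\Phi$ is convex with a $1/\tau$-Lipschitz derivative,

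$$\mathbb E_{\tilde P}[\Phi(U_k)-\Phi(U_{k-1})]\le\langle\phi_k,v_k\rangle-\tfrac\tau2b_k^2.\tag{6}$$

We bound $\langle\phi_k,v_k\rangle$ through (5). Write

$$\phi_kr_k=\phi_{k-1}r_k+(\phi_k-\phi_{k-1})r_{k+1}+(\phi_k-\phi_{k-1})(r_k-r_{k+1}).$$

The first two terms have mean $O(\delta)$ by (3), so

$$|\langle\phi_k,r_k\rangle|\le C\delta+b_k\big(\|e_{k+1}\|+2\tau\|s_{k+1}\|\big).$$

The same decomposition under $P$, with tests $\phi_k\mu(f_k)$ and residuals $y-f_k$, gives

$$|\mathbb E_P[\phi_k\mu(f_k)(y-f_k)]|\le C\delta+C\tau\big(b_k+\|s_k\|\big)\|s_{k+1}\|.$$

Insert these bounds into (6), and absorb the terms linear in $b_k$ into $-\tau b_k^2/2$. Summing over $k\le K$ and applying Lemmas 2 and 3,

$$\mathbb E_{\tilde P}\Phi(U_K)\le C\big(K\delta+D^2/\tau+\tau\big)\le C\tau.$$

Now $z_+\le\Phi(z)+\tau/2$, and concavity of $T_\Delta$ gives $\tilde p-T_\Delta(\hat p)\le U_K/K$. Hence

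$$\mathbb E_P\big(\tilde p-T_\Delta(\hat p)\big)_+\le C\tau/K.$$

Definition 1 is symmetric in $P$ and $\tilde P$, so the same bound holds for $(\hat p-T_\Delta(\tilde p))_+$. Since $T_{1/\Delta}$ is increasing and $\Delta$-Lipschitz, it also holds for $(T_{1/\Delta}(\hat p)-\tilde p)_+$. The exceptional event adds at most $2\delta$. Thus $\mathrm{Amp}_1\le C/K\le\varepsilon$. ∎

### Common Setup for Theorems 2 and 3

Fix a learner and a set $\mathcal X_0\subseteq\mathcal X$ with $n^2\le|\mathcal X_0|\le n^{O(1)}$. Inner products and norms now refer to the uniform probability measure on $\mathcal X_0$. All asymptotic estimates are uniform over learners.

For $f:\mathcal X_0\to\mathbb R$, let $[f]$ be $f$ clipped to $[-1,1]$ and rounded toward zero to a multiple of $\tau$. Call $f$ a *grid function* if $f=[f]$. Define

$$P_f(x,y)\propto e^{y[f](x)}\ \text{ on }\mathcal X_0\times\{0,1\},\qquad A(f)=4\big(\mathbb E\hat p-\tfrac12\big),$$

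where the learner is trained on $P_f$. The log-odds of $P_f$ are $[f]$, and $|A(f)|\le2$.

If $f$ and $f+\tau\mathbf 1_R$ are grid functions, then $P_{f+\tau\mathbf 1_R}$ is $P_f$ with a differential sampling bias on $R$. Let $\varepsilon$ now denote the largest value of $\mathrm{Sys}_L$ over these pairs. We will bound it from below, and may assume $\varepsilon\le1$. The covariate density of $P_f$ is at least $1/e$, so

$$|A(f+\tau\mathbf 1_R)-A(f)|\le L\tau+E\quad\text{for some }E\ge0\text{ with }\|E\|_1\le11\varepsilon\tau.\tag{7}$$

For a random function $Y$, write $Y=O^*(t)$ if $\max_x(\mathbb E|Y(x)|^k)^{1/k}=O(t)$ for every fixed $k$. Since $|\mathcal X_0|$ is polynomial in $n$, this implies $(\mathbb E\|Y\|_\infty^2)^{1/2}\le n^{o(1)}t$. By the Marcinkiewicz–Zygmund inequality, a sum of $N$ i.i.d. centered $O^*(t)$ functions is $O^*(t\sqrt N)$.

**Lemma 4.** *(a) If $\|f-f'\|_\infty\le t$ and $t\ge\tau$, then $|A(f)-A(f')|\le6Lt+E$ with $\|E\|_1\le66\varepsilon t$.*

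*(b) If $F-F'=O^*(t)$ and $q=O^*(t')$, then $|\mathbb E\langle A(F)-A(F'),q\rangle|\le n^{o(1)}(t+\tau)t'$.*

*(c) Let $q$ be a centered Gaussian function with unit variances and off-diagonal covariances at most $n^{-2}$ in absolute value. Then $|\mathbb E\langle A(F),q\rangle|\le n^{-1/2+o(1)}$ for every random $F$, however it depends on $q$.*

*Proof.* (a) Move up from $[f]$ to $\max([f],[f'])$ and then down to $[f']$. This takes at most $2(t/\tau+2)\le6t/\tau$ steps of the form (7).

(b) Part (a) gives $\|A(F)-A(F')\|_1=O(\|F-F'\|_\infty+\tau)$. Multiply by $\|q\|_\infty$ and apply Cauchy–Schwarz.

(c) $A(F)$ is a convex combination of at most $(2|\mathcal X_0|)^n$ fixed functions $h$, one for each training set, with $|h|\le2$. Each $\langle h,q\rangle$ is a centered Gaussian with variance at most $8/n^2$. The expected maximum of their absolute values is $O(\sqrt{n\log n}/n)$. ∎

### Proof of Theorem 2 (and associated Lemma)

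We may assume $a\le\beta/2$. Set

$$N=\lceil n^a\rceil,\qquad m=\lceil7/a\rceil,\qquad\omega=\tau^{1/(4m+2)}.$$

Code the first $N$ attributes as $\pm1$ and hold the others fixed. By Hoeffding's inequality, there is a set $\mathcal X_0$ of $n^2$ points with $|x\cdot x'|/N\le N^{-1/3}$ for all distinct $x,x'\in\mathcal X_0$.

A **$(\kappa,\rho,\eta)$-witness** consists of a fixed function $B$ and a pair $(G,q)$ of centered, jointly Gaussian functions such that:

- $\mathrm{Var}\,G(x)\le1$ and $\mathrm{Var}\,q(x)=1$ for all $x$;
- $|\mathrm{Cov}(q(x),q(x'))|\le\rho$ for $x\ne x'$;
- $\mathbb E\langle A(B+\eta G),q\rangle\ge\kappa\eta$.

The next lemma reduces $\rho$ by a polynomial factor while keeping $\kappa$ bounded away from zero.

**Lemma 5.** *For every $\kappa>0$ there are $\kappa',\varepsilon'>0$, depending only on $\kappa$ and $L$, such that the following holds for large $n$. Suppose $\varepsilon\le\varepsilon'$, $\rho\le N^{-1/3}$ and $\eta\omega^2\ge\sqrt\tau$. If a $(\kappa,\rho,\eta)$-witness exists, then so does a $(\kappa',\,2\rho N^{-1/3},\,2\eta\omega^2)$-witness.*

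*Proof.* Let $(G_l,q_l)$, $0\le l\le N$, be independent copies of $(G,q)$. All sums below run over $1\le l\le N$. At each point $x$, let

$$\varphi(t)=e^{\mathrm{Var}\,G(x)/2}\sin t.$$

Then $\mathbb E\varphi(G)=0$ and $\mathbb E\varphi'(G)=1$, and $\varphi$ and all its derivatives are bounded by 2. Define

$$\bar G=\frac{\sum G_l}{\sqrt N},\qquad\bar q=\frac{\sum q_l}{\sqrt N},\qquad Z=\frac{\sum\varphi(G_l)}{\sqrt N},\qquad F=B+\eta G_0+\eta\omega Z.$$

**Step 1: the learner responds to the linear part of $Z$.** Let $Z^\circ=N^{-1/2}\sum\varphi(G_l-\bar G/\sqrt N)$. This is independent of $(G_0,q_0,\bar G,\bar q)$. Taylor expansion gives

$$Z-Z^\circ=\bar G\cdot\frac1N\sum\varphi'(G_l)+O^*(N^{-1/2})=\bar G+O^*(N^{-1/2}).$$

Hence $F=F^\circ+O^*(\eta\omega/\sqrt N)$, where $F^\circ=B+\eta(G_0+\omega\bar G)+\eta\omega Z^\circ$.

The Gaussian function $\bar q-\omega q_0$ is uncorrelated with $G_0+\omega\bar G$, so it is independent of $F^\circ$. Therefore

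$$\mathbb E\langle A(F^\circ),\bar q\rangle=\omega\,\mathbb E\langle A(F^\circ),q_0\rangle.$$

Also $F^\circ=B+\eta G_0+O^*(\eta\omega)$. Applying Lemma 4(b) on both sides, and using the witness, we obtain

$$\mathbb E\langle A(F),\bar q\rangle\ge(\kappa-o(1))\eta\omega.\tag{8}$$

**Step 2: bounded amplification forces a nonlinear response.** Let $\xi$ be standard normal, with density $\gamma$. Choose a smooth, compactly supported probability density $\pi$ with $\int|\pi'|\le\kappa/(48L)$. Any sufficiently wide dilation of a fixed bump will do. Put

$$\chi=1-\pi/\gamma,\qquad b=-\pi'/\gamma,\qquad\psi(t)=t\chi(t)-\chi'(t)=t-b(t).$$

The function $b$ is bounded, as are $\chi$ and its derivatives. Moreover,

$$\mathbb E\chi(\xi)=\mathbb Eb(\xi)=0,\qquad\mathbb E|b(\xi)|\le\kappa/(48L).$$

Deleting the $l$-th term of $Z$ makes $F$ independent of $q_l$. It changes $F$ by at most $t=2\eta\omega/\sqrt N$, and $t\ge\tau$. Since $b(q_l)$ is centered, Lemma 4(a) gives

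$$|\mathbb E\langle A(F),b(q_l)\rangle|\le t\big(6L\,\mathbb E|b(\xi)|+66\varepsilon\|b\|_\infty\big)\le\frac{\kappa\eta\omega}{2\sqrt N},$$

provided $\varepsilon\le\varepsilon':=\kappa/(528\|b\|_\infty)$. Let $\Psi=N^{-1/2}\sum\psi(q_l)$. Subtracting these bounds from (8),

$$\mathbb E\langle A(F),\Psi\rangle\ge(\kappa/2-o(1))\eta\omega.\tag{9}$$

**Step 3: the nonlinear response is a linear response to a new signal.** Take fresh independent copies $(G_l^\perp,q_l^\perp)$, and rotate:

$$(G_l^{(1)},q_l^{(1)})=\sqrt{1-\omega^2}\,(G_l,q_l)-\omega\,(G_l^\perp,q_l^\perp),$$

$$(G_l^{(2)},q_l^{(2)})=\omega\,(G_l,q_l)+\sqrt{1-\omega^2}\,(G_l^\perp,q_l^\perp).$$

These are again independent copies of $(G,q)$. Define

$$B'=B+\eta G_0+\frac{\eta\omega}{\sqrt N}\sum\varphi(G_l^{(1)}),$$

$$G'=\frac1{\sqrt N}\sum\varphi'(G_l^{(1)})\,G_l^{(2)},\qquad q'=\frac1{\sqrt N}\sum\chi(q_l^{(1)})\,q_l^{(2)}.$$

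Taylor expansion in $\omega$ gives

$$\varphi(G_l)=\varphi(G_l^{(1)})+\omega\,\varphi'(G_l^{(1)})G_l^{(2)}+O^*(\omega^2),$$

$$\mathbb E\big[\chi(q_l^{(1)})q_l^{(2)}\ \big|\ G_l,q_l\big]=\omega\,\psi(q_l)+O^*(\omega^2).$$

Every explicit term here has mean zero. The remainders are therefore centered, and they are i.i.d. over $l$. Consequently,

$$F=B'+\eta\omega^2G'+O^*(\eta\omega^3),\qquad\mathbb E\big[q'\mid(G_l,q_l)_{l\ge0}\big]=\omega\Psi+O^*(\omega^2).$$

Both $q'$ and $\Psi$ are centered and independent of $G_0$. When pairing $A(F)$ with them, we may therefore subtract $A(B+\eta G_0)$. Since $F-B-\eta G_0=O^*(\eta\omega)$, Lemma 4(b) gives

$$\mathbb E\langle A(F),q'\rangle=\omega\,\mathbb E\langle A(F),\Psi\rangle+o(\eta\omega^2).$$

By (9) and one more application of Lemma 4(b),

$$\mathbb E\langle A(B'+\eta\omega^2G'),q'\rangle\ge(\kappa/2-o(1))\eta\omega^2.\tag{10}$$

**Step 4: the new covariances are smaller.** Condition on $G_0$ and on the copies with superscript $(1)$. Then $B'$ is fixed, and $(G',q')$ is centered and jointly Gaussian. Its pointwise variances are at most $4$ and $\|\chi\|_\infty^2$ respectively. For $x\ne x'$,

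$$\mathrm{Cov}(q'(x),q'(x'))=\mathrm{Cov}(q(x),q(x'))\cdot\frac1N\sum\chi(q_l^{(1)}(x))\,\chi(q_l^{(1)}(x')).$$

Since $\mathbb E\chi(\xi)=0$, the Hermite expansion of $\chi$ shows that each summand has mean at most $\rho\|\chi\|_\infty^2$ in absolute value. Apply Hoeffding's inequality and a union bound. Except with probability $2n^4e^{-N^{1/3}/2}$, all these covariances are at most $2\rho N^{-1/3}\|\chi\|_\infty^2$ in absolute value.

The conditional expectation of the inner product in (10) is bounded by $2\|\chi\|_\infty$, so the exceptional event contributes $o(\eta\omega^2)$. Fix a realization outside that event for which the conditional expectation is at least $\kappa\eta\omega^2/4$.

Take $B'$, $G'/2$ and $q'/\|\chi\|_\infty$. Add independent Gaussian noise to the last function at each point, to bring its variance up to 1. This changes neither its off-diagonal covariances nor the expected inner product. The result is the required witness, with $\kappa'=\kappa/(8\|\chi\|_\infty)$. ∎

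*Proof of Theorem 2.* Let $G(x)=q(x)=N^{-1/2}\sum_{i=1}^N\xi_ix_i$, with independent standard normal $\xi_i$. Except with superpolynomially small probability, $\|\omega G\|_\infty\le1$ and (B1) applies to $P_{\omega G}$. Expanding the logistic function at zero then gives

$$\|A(\omega G)-\omega G\|_1\le C\big(\sqrt\tau+\omega^3\|G\|_\infty^3\big).$$

Thus $\mathbb E\langle A(\omega G),G\rangle=(1-o(1))\omega$. With $B=0$, we have a $(1/2,N^{-1/3},\omega)$-witness.

Starting from $\kappa=1/2$, iterate the constants of Lemma 5 a total of $m$ times. Let $c$ be the minimum of 1 and the resulting values of $\varepsilon'$. It depends only on $m$ and $L$.

Suppose $\varepsilon<c$. Since $\omega^{2m+1}=\sqrt\tau$, the lemma applies $m$ times in succession. It yields a witness with

$$\kappa=\Omega(1),\qquad\eta\ge\sqrt\tau,\qquad\rho\le(2N^{-1/3})^m\le n^{-2}.$$

Lemma 4(c) now gives $n^{-\beta/2}\le n^{-1/2+o(1)}$, which is false for large $n$. Hence $\varepsilon\ge c$. ∎

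### Proof of Theorem 3

Let $L=1$ and $m=\lceil17/\beta\rceil$. Let $V$ be the largest power of two not exceeding $\tau^{-1/8}$, and put $N=V^2$. Take $\mathcal X_0=\mathcal X=[V]^m$, which has at least $n^2$ points for large $n$.

**Step 1: changes outside a marginal subgroup barely affect it.** In this step, all functions are grid functions of sup norm $O(\tau^{5/8})$. Their covariate densities are $1+O(\tau^{5/8})$. By (B1) at $f=0$ and Lemma 4(a), they satisfy $\|A(f)\|_1=O(\sqrt\tau)$. Condition (B2) therefore gives

$$\langle A(f)-f,\mathbf 1_S\rangle=O(\tau^{9/8})=o(\tau)\quad\text{for every marginal }S.\tag{11}$$

The function $A(f+\tau)-A(f)-\tau$ has mean $o(\tau)$ by (11). Its positive part has $L^1$ norm at most $11\varepsilon\tau$ by (7). Its own $L^1$ norm is thus at most $(22\varepsilon+o(1))\tau$.

Now apply (7) to the step from $f+\tau\mathbf 1_R$ to $f+\tau$. It follows that the negative part of $A(f+\tau\mathbf 1_R)-A(f)$ has $L^1$ norm at most $(33\varepsilon+o(1))\tau$. If $R$ is disjoint from a marginal $S$, this difference has inner product $o(\tau)$ with $\mathbf 1_S$, by (11). Its $L^1$ norm on $S$ is then at most $(66\varepsilon+o(1))\tau$. Taking one step up and one step down, we obtain

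$$\|\mathbf 1_S\,(A(f+\tau g)-A(f))\|_1\le(132\varepsilon+o(1))\tau\tag{12}$$

whenever $g$ takes values in $\{-1,0,1\}$ and vanishes on $S$.

**Step 2: a prior with $m$ levels.** Let $h$ range over the rows of a $V\times V$ Hadamard matrix. For $0\le j<m$, each $h$ and each $l\le N$, draw independent uniformly random $\pm1$-valued functions $z^+_{jhl}$ and $z^-_{jhl}$ of $(x_1,\dots,x_j)$. Define

$$U_j=\sum_{h,l}\frac{z^+_{jhl}+z^-_{jhl}}2,\qquad U'_{j+1}=\sum_{h,l}h(x_{j+1})\,\frac{z^+_{jhl}-z^-_{jhl}}2,$$

$$F=\tau\sum_{j=0}^{m-1}(U_j+U'_{j+1}).$$

Write $\mathbf 1_\pm$ for the indicator of the marginal subgroup $\{h(x_{j+1})=\pm1\}$. Then

$$U_j+U'_{j+1}=\sum_{h,l}\big(z^+_{jhl}\mathbf 1_++z^-_{jhl}\mathbf 1_-\big),\qquad U_j-U'_{j+1}=\sum_{h,l}\big(z^+_{jhl}\mathbf 1_-+z^-_{jhl}\mathbf 1_+\big).$$

In particular, $F$ is a grid function with $\|F\|_\infty\le m\tau V^3\le m\tau^{5/8}$.

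Deleting $\tau z^+_{jhl}\mathbf 1_+$ from $F$ makes it independent of $z^+_{jhl}$, and leaves it unchanged where $\mathbf 1_-=1$. So (12) bounds $|\mathbb E\langle A(F),z^+_{jhl}\mathbf 1_-\rangle|$, and likewise with the signs exchanged. Write $\Lambda(U)=\mathbb E\langle A(F),U\rangle/(\tau NV)$. Summing the $2NV$ terms gives

$$|\Lambda(U_j)-\Lambda(U'_{j+1})|\le264\varepsilon+o(1).\tag{13}$$

**Step 3: linking the levels.** We use Tusnády's inequality (Bretagnolle and Massart 1989). It states that a sum $\Sigma$ of $N$ independent uniform signs can be coupled with a standard normal $\xi$ so that $|\Sigma-\sqrt N\xi|\le2+\xi^2/4$.

Apply it independently to every value of every function $\sum_lz^\pm_{jhl}$. This produces Gaussian versions $\hat U_j$, $\hat U'_j$ and $\hat F$. For each of the functions $U\in\{U_j,U'_j\}$,

$$U=O^*(V^{3/2}),\qquad U-\hat U=O^*(V),\qquad F-\hat F=O^*(\tau V).$$

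These functions are centered, so we may subtract $A(0)$ inside $\Lambda$. Lemma 4(b) then shows that replacing $(F,U)$ by $(\hat F,\hat U)$ changes $\Lambda(U)$ by at most $n^{o(1)}V^{-1/2}=o(1)$.

The sum and difference of two i.i.d. Gaussians are independent, and Hadamard columns are orthogonal. Hence the functions $\hat U_j$ and $\hat U'_j$ are mutually independent, and each has i.i.d. $\mathcal N(0,NV/2)$ values indexed by $(x_1,\dots,x_j)$. For $1\le j<m$, exchanging $\hat U_j$ and $\hat U'_j$ leaves $\hat F$ unchanged. Therefore

$$\Lambda(U'_j)=\Lambda(U_j)+o(1).\tag{14}$$

**Step 4: the two ends.** The function $U_0$ is constant in $x$, has variance $NV/2$, and is uncorrelated with the other summands of $F$. So (11) gives $\Lambda(U_0)=1/2+o(1)$.

At the other end, $\hat U'_m$ has independent values on $\mathcal X$. Since $\beta<1/2$, Lemma 4(c) gives $\Lambda(U'_m)=o(1)$.

Chaining (13) and (14) yields $1/2\le264\,m\varepsilon+o(1)$. Since $m\le18/\beta$, we conclude that $\varepsilon\ge\beta/10^4$ for large $n$. ∎
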